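\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\N}{\mathsf{N}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbf{#1}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{opdef}[theorem]{Operational Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Near-Optimal Updates for the Monitoring of Distributed Sources: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A destination that must pick the $\K$ most preferred free sources out of $\N$ depends on status updates, and updates are scarce.
For independent, stationary binary Markov sources with switching probabilities below $1/2$, Graves, Perazzone, and Chan approximated the probability of a wrong pick within a factor of four.
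They then gave an explicit staged policy that minimizes the approximation under a rate constraint, up to $\mathsf{O}(\N/\T)$ in both objective and rate over $\T$ slots.
We give a short, elementary proof of these results, after a necessary correction to the range of one index.
The main step is a telescoping inequality, which shows that no policy for a single source beats time sharing between two operating points, apart from half an update.
All remainders are explicit.
Only the objective's remainder depends on the switching probabilities, and a shift of the design rate by $\N/(2\T)$ removes that dependence.
\end{abstract}

\section{Introduction and Outline}

A decision based on remote information is only as good as the last update received.
\emph{Age of Information} measures how old that update is~\cite{kaul,yates}.
It does not measure whether the update is still correct, or whether the decision depends on it.
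Consider a dispatcher who gives jobs to the best few idle workers.
A wrong record of the favorite worker causes a wrong assignment at once, while a wrong record of a worker far down the list seldom matters.
Updates should be shared out accordingly.

Several earlier works optimize estimation error in place of age.
For one autoregressive source, \cite{chak} characterized the trade-off between distortion and transmission rate.
For symmetric binary sources with one update per slot, \cite{jiang} showed that a fully informed scheduler should serve the mismatched source that is least likely to switch.
For several Markov sources under an average rate constraint, \cite{luo} showed that a mixture of at most two deterministic policies is optimal, in line with the general theory of constrained Markov decision processes~\cite{beutler}.

The dispatcher's problem is harder to separate by source, because a mismatch matters only if the more preferred sources have not already settled the outcome.
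It was posed and analyzed by Graves, Perazzone, and Chan~\cite{gpc}.
They first approximate the error probability with the help of a quadratic optimization problem.
They then find the form of a near-optimal policy through seven lemmas built on a dynamic program.
Finally, they compute its switching times from the Karush--Kuhn--Tucker conditions of a linear program.
We know of no other proof.

In this paper, we prove the three theorems of~\cite{gpc} without these tools.
The model, the approximation, the policy, and the formulas for its switching times all belong to~\cite{gpc}.
Our contribution is the argument, chiefly Lemma~\ref{lem:any}, which compares an arbitrary policy with time sharing one slot at a time.
This makes it unnecessary to learn anything about the structure of an exact optimizer.
The techniques are classical: summing a one-step drift bound, as in~\cite{neely}, and certifying optimality by putting a price on the constraint, as in~\cite{everett,whittle}.
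Section~\ref{sec:model} gives the model, Section~\ref{sec:main} states the theorems under the numbers they have in~\cite{gpc}, and the appendices complete the proofs.

\section{Notation and Model}\label{sec:model}

\subsection{Notation}

We write $[q]=\{1,\dots,q\}$, with $[0]=\emptyset$, and $x^+=\max(x,0)$.
For a binary vector $\mb{X}$, the first $q$ coordinates form $\mb{X}_{[q]}$, and $\|\mb{X}\|$ counts the ones.
The indicator of an event $\mc{W}$ is $1_{\mc{W}}$.

\subsection{Model}

There are $\N$ independent sources.
At time $t\in\{0,\dots,\T\}$, source $n$ is free, $X_n(t)=1$, or busy, $X_n(t)=0$.
Each $X_n$ is a stationary Markov chain that moves from $0$ to $1$ with probability $\mu_n<1/2$ and from $1$ to $0$ with probability $\lambda_n<1/2$, where $\zeta_n=\mu_n+\lambda_n>0$.
Put $\omega_n=\max(\mu_n,\lambda_n)$ and
\[
\pi_n=\frac{\min(\mu_n,\lambda_n)}{\zeta_n},\qquad
c_n=\frac{2\mu_n\lambda_n}{\zeta_n}=2\omega_n\pi_n .
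\]
Thus $\pi_n\le 1/2$ is the probability of the rarer state, $\omega_n$ is the probability of leaving that state, and $c_n\le\pi_n$ is the probability of a switch in a given slot.
For $\mc{S}\subseteq[\N]$, let $C(\mc{S})=\sum_{n\in\mc{S}}c_n$.

In slot $t\in[\T]$, source $n$ either sends an update, $U_n(t)=1$, or stays silent, $U_n(t)=0$.
Delivery takes one slot, so the destination's record obeys\footnote{The displayed recursion in~\cite{gpc} indexes $U_n$ one slot later. We follow the timing described in its text and used in its analysis.}
\[
Y_n(t+1)=\begin{cases}X_n(t)&\text{if }U_n(t)=1,\\ Y_n(t)&\text{otherwise.}\end{cases}
\]
A \emph{policy} $U$ chooses $U_n(t)$ from the history of source $n$ up to time $t$, possibly with private randomness.
The initial record $Y_n(1)$ may be any function of $X_n(0)$ and that randomness.
The pairs $(X_n,Y_n)$ are therefore independent across $n$.

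\subsection{System Operation}

Sources with smaller indices are preferred.
The destination selects the first $\K\ge1$ sources that it records as free, or all of them if there are fewer.
Let $V(t)$ be the index of the $\K$th free source, or $\N$ if there is none.
The selection is wrong exactly on the event
\[
\mc{E}(t)=\{\mb{X}_{[V(t)]}(t)\neq\mb{Y}_{[V(t)]}(t)\}.
\]

\begin{opdef}
A policy $U$ has \emph{update rate}
\[
R(U)=\frac1\T\sum_{t=1}^{\T}\sum_{n=1}^{\N}\mathbb{E}[U_n(t)].
\]
\end{opdef}

\begin{opdef}
A policy $U$ has \emph{error probability}
\[
P(U)=\frac1\T\sum_{t=1}^{\T}\Pr(\mc{E}(t)).
\]
\end{opdef}

The aim is to make $P(U)$ small subject to $R(U)\le r$.

\section{Main Theorems}\label{sec:main}

The first theorem replaces the error probability by an expression that involves the policy only through the mismatch probabilities of single sources.
For $n\in[\N]$, let
\[
\alpha_n=\Pr\big(\|\mb{X}_{[n-1]}(0)\|<\K\big),\quad
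\beta_n(t)=\Pr\big(X_n(t)\ne Y_n(t)\big),
\]
and set $\alpha_{\N+1}=0$. Note that $\alpha_1=1$.

\begin{theorem}\label{thm:approx}
For every policy and every $t\in[\T]$,
\[
\tfrac14\rho(t)\le\Pr(\mc{E}(t))\le\rho(t),
\]
where
\begin{equation}\label{eq:rho}
\rho(t)=\min_{m\in[\N+1]}\Big\{\alpha_m+\sum_{n<m}\alpha_n\beta_n(t)\Big\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:approx}.
The upper bound is a union bound.
For the lower bound, we take the first $m$ with $\alpha_m\le2\Pr(\mc{E}(t))$.
\end{IEEEproof}

\begin{remark}
In~\cite{gpc}, the minimum in~\eqref{eq:rho} is printed over $[\N]$, although the cutoff $\N+1$, with $\alpha_{\N+1}=0$, is used there to compute the switching times.
This cutoff is needed.
If $\N=\K=1$ and $\mu_1=\lambda_1=0.01$, then always updating gives $\Pr(\mc{E}(t))=0.01$ for $t\ge2$, while the minimum over $[\N]$ equals $1$.
\end{remark}

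From here on, the objective is $J(U)=\frac1\T\sum_{t=1}^{\T}\rho(t)$.
Given integers $0\le\T_n\le\T$, the \emph{staged policy} $\tilde U$ acts as follows.
\begin{itemize}
\item For $t\le\T_n$, source $n$ updates exactly when $X_n(t)\ne Y_n(t)$.
\item For $t>\T_n$, it updates exactly when $(X_n(t),Y_n(t))$ equals $(0,1)$ if $\lambda_n\ge\mu_n$, or $(1,0)$ if $\mu_n>\lambda_n$.
\end{itemize}
In words, the source is tracked until time $\T_n$, after which its record can move only to the more likely state.
The next theorem says that such policies suffice.

\begin{theorem}\label{thm:form}
For every $r>0$, there are integers $\T_n$ whose staged policy satisfies
\[
R(\tilde U)\le r+\frac{5\N}{2\T}
\quad\text{and}\quad
J(\tilde U)\le J(U)+\frac1\T
\]
for every policy $U$ with $R(U)\le r$.
\end{theorem}
\begin{IEEEproof}
Apply Theorem~\ref{thm:times} below with $r+\N/(2\T)$ in place of $r$.
The last term of~\eqref{eq:main} is then at most zero.
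\end{IEEEproof}

By Theorem~\ref{thm:approx}, this policy also satisfies $P(\tilde U)\le4P(U)+1/\T$ whenever $R(U)\le r$.
As in~\cite{gpc}, near-optimality refers to $J$, and the guarantee for $P$ carries the factor of four.

The last theorem supplies the switching times.
For real $\theta$ and $m\in[\N+1]$, define
\begin{align*}
\theta_n&=\alpha_n\Big(\frac1{2\omega_n}-1\Big),\\
\tau(\theta,m)&=\alpha_m-\sum_{n=m}^{\N}\min\{\alpha_n\pi_n,(\alpha_n+\theta)c_n\},\\
\tilde{\mc{N}}(\theta)&=\argmin_{m\in[\N+1]}\tau(\theta,m),\\
\mc{A}(\theta)&=\{n<\min\tilde{\mc{N}}(\theta):\theta<\theta_n\},\\
\mc{B}(\theta)&=\{n<\max\tilde{\mc{N}}(\theta):\theta\le\theta_n\}.
\end{align*}
Observe that $\mc{A}(\theta)\subseteq\mc{B}(\theta)$.

\begin{theorem}\label{thm:times}
Let $0<r\le C([\N])$. There is a largest real $\theta$ with
\begin{equation}\label{eq:theta}
C(\mc{A}(\theta))\le r\le C(\mc{B}(\theta)).
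\end{equation}
For this or any other solution of~\eqref{eq:theta}, set
\[
\T'=\T\,\frac{r-C(\mc{A}(\theta))}{C(\mc{B}(\theta))-C(\mc{A}(\theta))},
\]
reading $0/0$ as $0$, and
\[
\T_n=\begin{cases}
\T&n\in\mc{A}(\theta),\\
\lfloor\T'\rfloor&n\in\mc{B}(\theta)\setminus\mc{A}(\theta),\\
0&\text{otherwise.}
\end{cases}
\]
Then $\theta<1/(2\min_n\omega_n)$, the staged policy has rate $R(\tilde U)\le r+2\N/\T$, and every policy $U$ satisfies
\begin{equation}\label{eq:main}
J(\tilde U)\le J(U)+\frac1\T+\theta^+\Big(R(U)-r+\frac{\N}{2\T}\Big).
\end{equation}
In particular, if $R(U)\le r$, then
\[
J(\tilde U)\le J(U)+\frac1\T+\frac{\N}{4\T\min_n\omega_n}.
\]
For $r>C([\N])$, the same bounds hold with $\theta=0$ and all $\T_n=\T$.
\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:single} and~\ref{app:times}.

A tracked source has mismatch probability $c_n$ and rate $c_n$.
A source whose record rests at the more likely state has mismatch probability $\pi_n$ and rate $0$.
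Lemma~\ref{lem:any} bounds every policy by a mixture of these two points, and Lemma~\ref{lem:staged} shows that the staged policy attains them.
At a price of $\theta$ per update, a source below the cutoff thus costs the smaller of $(\alpha_n+\theta)c_n$ and $\alpha_n\pi_n$.
Both $\mc{A}(\theta)$ and $\mc{B}(\theta)$ are cheapest sets to track, and $\T'$ divides the time between them so as to spend the budget.
\end{IEEEproof}

\begin{remark}
The statement in~\cite{gpc} drops $\N+1$ from $\tilde{\mc{N}}(\theta)$ when it ties with another minimizer.
Our bounds cover that convention too, since only the existence of $\theta$ uses the full set of minimizers.

Theorem~\ref{thm:form} also holds if the minimum in~\eqref{eq:rho} is taken over $[\N]$.
Its proof uses no property of the weights beyond $\alpha_n\in[0,1]$, so we may apply it to the first $\N-1$ sources, with last weight $\alpha_\N$, and put $\T_\N=0$.

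The explicit switching times, however, need the range $[\N+1]$.
Take $\N=2$, $\K=1$, $\mu_1=\lambda_1=0.25$, and $\mu_2=\lambda_2=r=0.1$.
The formulas give $\T_1=0$ and $\T_2=\T$.
With the range $[\N]$, the objective then tends to $1$, whereas spending the budget on source $1$ gives $0.9$ in the limit.
\end{remark}

\appendices

\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

\begin{IEEEproof}
Fix $t$, omit it from the notation, and put $p=\Pr(\mc{E})$.
For $n\in[\N]$, let
\[
\mc{G}_n=\{\|\mb{X}_{[n-1]}\|<\K\},\qquad \mc{M}_n=\{X_n\ne Y_n\},
\]
and let $\mc{G}_{\N+1}=\emptyset$.
The events $\mc{G}_n$ decrease, have probabilities $\alpha_n$, and satisfy $\mc{E}=\bigcup_n(\mc{G}_n\cap\mc{M}_n)$.
Hence $\mc{E}\subseteq\mc{G}_m\cup\bigcup_{n<m}(\mc{G}_n\cap\mc{M}_n)$ for every $m$.
Since $\mc{G}_n$ and $\mc{M}_n$ are independent, $p\le\rho$.

For the lower bound, split $\mc{E}$ by its first mismatch, as in~\cite{gpc}.
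By independence,
\[
p=\sum_{n=1}^{\N}\beta_n\Pr\big(\mc{G}_n\cap\{\mb{X}_{[n-1]}=\mb{Y}_{[n-1]}\}\big).
\]
The $n$th event on the right contains $\mc{G}_n\setminus\mc{E}$, so its probability is at least $\alpha_n-p$.
Let $m$ be the first index with $\alpha_m\le2p$, which exists because $\alpha_{\N+1}=0$.
For $n<m$ we have $\alpha_n-p\ge\alpha_n/2$, and therefore $\sum_{n<m}\alpha_n\beta_n\le2p$.
Thus $\rho\le2p+2p$.
\end{IEEEproof}

\section{Two Lemmas for a Single Source}\label{app:single}

Fix a source and omit its subscript, except on $\T_n$.
Exchanging the names of the states if necessary, assume $\lambda\ge\mu$.
Then state $1$ has probability $\pi$ and is left with probability $\omega$.
For $t\in[\T+1]$, let
\[
\mc{W}_t=\{X(t-1)\ne Y(t)\}
\]
be the event that a mismatch is carried into slot $t$.
There is a mismatch at time $t\in[\T]$ if and only if exactly one of $\mc{W}_t$ and $\{X(t)\ne X(t-1)\}$ occurs.
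The second event has probability $c$, and the first is decided before the transition.
Writing $q(x)\le\omega$ for the probability of leaving state $x$, we obtain
\begin{equation}\label{eq:step}
\beta(t)=c+\mathbb{E}\big[\big(1-2q(X(t-1))\big)1_{\mc{W}_t}\big].
\end{equation}
Both lemmas follow from this identity.

\begin{lemma}\label{lem:any}
For every policy, there are numbers $s(t)\in[0,1]$, $t\in[\T]$, such that
\begin{align}
\beta(t)&\ge s(t)\,c+(1-s(t))\,\pi,\label{eq:mixerr}\\
c\sum_{t=1}^{\T}s(t)&\le\sum_{t=1}^{\T}\mathbb{E}[U(t)]+\frac12.\label{eq:mixrate}
\end{align}
In particular, $\beta(t)\ge c$.
\end{lemma}
\begin{IEEEproof}
Let $e(t)=\min\{\pi,\Pr(\mc{W}_t)\}$, and choose $s(t)\in[0,1]$ with $e(t)=(1-s(t))\pi$.
By~\eqref{eq:step} and $c=2\omega\pi$,
\[
\beta(t)\ge c+(1-2\omega)e(t)=c\,s(t)+e(t),
\]
which is~\eqref{eq:mixerr}.
A mismatch at time $t$ is carried into slot $t+1$ unless an update is sent, so
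\[
\Pr(\mc{W}_{t+1})\ge\beta(t)-\mathbb{E}[U(t)]\ge c\,s(t)+e(t)-\mathbb{E}[U(t)].
\]
The right side is at most $\pi$, because $c\le\pi$.
It is therefore at most $e(t+1)$, that is,
\[
c\,s(t)\le\mathbb{E}[U(t)]+e(t+1)-e(t).
\]
Sum over $t$ and use $e(\T+1)-e(1)\le\pi\le1/2$.
\end{IEEEproof}

\begin{lemma}\label{lem:staged}
Under the staged policy, $\beta(t)\le\pi$ for $2\le t\le\T$, and $\beta(t)=c$ if also $t\le\T_n+1$.
The expected number of updates is at most $c\,\T_n+2$.
\end{lemma}
\begin{IEEEproof}
Let $t\ge2$.
Under either rule of the policy, $X(t-1)=0$ forces $Y(t)=0$.
Hence $\mc{W}_t\subseteq\{X(t-1)=1\}$, and~\eqref{eq:step} gives $\beta(t)\le c+(1-2\omega)\pi=\pi$.
If $t\le\T_n+1$, then $\mc{W}_t$ is empty and $\beta(t)=c$.

Slot $1$ has at most one update, and each slot $2\le t\le\T_n$ has one with probability $\beta(t)=c$.
The first update after time $\T_n$ sets the record to $0$, so no other follows it.
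\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:times}}\label{app:times}

\begin{IEEEproof}
Write $\tilde\rho(t)$ for $\rho(t)$ under the staged policy.
We always have $\tilde\rho(1)\le\alpha_1\le1$.
If $r>C([\N])$, then from slot $2$ on every source has the least possible mismatch probability, $c_n$, and the claims follow from Lemma~\ref{lem:staged}.
So let $0<r\le C([\N])$.

\emph{The price.}
For a cutoff $m\in[\N+1]$ and a set $\mc{S}\subseteq[m-1]$ of tracked sources, define
\begin{align*}
F(m,\mc{S})&=\alpha_m+\sum_{n\in\mc{S}}\alpha_nc_n+\sum_{n\in[m-1]\setminus\mc{S}}\alpha_n\pi_n,\\
L(\theta)&=\min_{m,\mc{S}}\{F(m,\mc{S})+\theta C(\mc{S})\}.
\end{align*}
Minimizing over $\mc{S}$ first gives
\begin{equation}\label{eq:L}
L(\theta)=\min_m\Big\{\alpha_m+\sum_{n<m}\min\{\alpha_n\pi_n,(\alpha_n+\theta)c_n\}\Big\}.
\end{equation}
The expression in braces differs from $\tau(\theta,m)$ by a term independent of $m$, so the best cutoffs form $\tilde{\mc{N}}(\theta)$.
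Call the smallest $m_-$ and the largest $m_+$.
Putting $n$ into $\mc{S}$ changes $F+\theta C$ by $c_n(\theta-\theta_n)$.
Thus, with $\mc{A}=\mc{A}(\theta)$ and $\mc{B}=\mc{B}(\theta)$,
\begin{equation}\label{eq:tight}
\begin{split}
L(\theta)&=F(m_-,\mc{A})+\theta C(\mc{A})\\
&=F(m_+,\mc{B})+\theta C(\mc{B}),
\end{split}
\end{equation}
and every minimizing pair has $C(\mc{A})\le C(\mc{S})\le C(\mc{B})$.

Being a minimum of finitely many affine functions, $L$ is concave, with right slope $C(\mc{A})$ and left slope $C(\mc{B})$ at $\theta$.
So~\eqref{eq:theta} says exactly that $\theta$ maximizes $L(\theta)-r\theta$.
This piecewise linear function has first slope $C([\N])-r\ge0$ and last slope $-r<0$, so it has a largest maximizer.
Now fix any solution of~\eqref{eq:theta}.
Since $r>0$, the set $\mc{B}$ is nonempty, and so $\theta\le\max_n\theta_n<1/(2\min_n\omega_n)$.

\emph{The rate.}
By~\eqref{eq:theta}, we have $0\le\T'\le\T$ and
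\begin{equation}\label{eq:budget}
\T'C(\mc{B})+(\T-\T')C(\mc{A})=\T r.
\end{equation}
Hence $\sum_nc_n\T_n\le\T r$, and Lemma~\ref{lem:staged} gives $R(\tilde U)\le r+2\N/\T$.

\emph{The objective when $\theta\ge0$.}
Take any policy $U$, with the numbers $s_n(t)$ of Lemma~\ref{lem:any}.
By~\eqref{eq:mixerr}, the quantity $\alpha_n\beta_n(t)+\theta c_ns_n(t)$ is at least a convex combination of $(\alpha_n+\theta)c_n$ and $\alpha_n\pi_n$, and hence at least their minimum.
Apply this to the sources below the cutoff that attains $\rho(t)$, and use $\theta c_ns_n(t)\ge0$ for the others.
By~\eqref{eq:L},
\[
\rho(t)+\theta\sum_{n=1}^{\N}c_ns_n(t)\ge L(\theta).
\]
Averaging over $t$ and using~\eqref{eq:mixrate} yields
\begin{equation}\label{eq:lower}
J(U)+\theta\Big(R(U)+\frac{\N}{2\T}\Big)\ge L(\theta).
\end{equation}

For the staged policy, Lemma~\ref{lem:staged} gives $\tilde\rho(t)\le F(m_+,\mc{B})$ in the slots with $2\le t\le\lfloor\T'\rfloor+1$, and $\tilde\rho(t)\le F(m_-,\mc{A})$ in all later slots.
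There are at most $\T'$ slots of the first kind and at most $\T-\T'$ of the second.
Since $F\ge0$, Equations~\eqref{eq:tight} and~\eqref{eq:budget} give
\begin{align*}
\T J(\tilde U)&\le1+\T'F(m_+,\mc{B})+(\T-\T')F(m_-,\mc{A})\\
&=1+\T\big(L(\theta)-\theta r\big).
\end{align*}
Together with~\eqref{eq:lower}, this is~\eqref{eq:main}.

\emph{The objective when $\theta<0$.}
Let $F_k=F(k,[k-1])$.
Every policy has $\beta_n(t)\ge c_n$, so $J(U)\ge\min_kF_k$.
Since all $\theta_n\ge0$, we have $\mc{A}=[m_--1]$.
For $k>m_-$, Equation~\eqref{eq:tight} and the definition of $L$ give
\[
F_{m_-}\le F_k+\theta\big(C([k-1])-C(\mc{A})\big)\le F_k.
\]
So $\min_kF_k$ is attained at some $k\le m_-$.
The sources below this $k$ lie in $\mc{A}$ and are tracked throughout, whence $\tilde\rho(t)\le F_k\le J(U)$ for all $t\ge2$.
Thus $J(\tilde U)\le J(U)+1/\T$, which is~\eqref{eq:main}.
\end{IEEEproof}

\begin{thebibliography}{10}

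\bibitem{kaul}
S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.

\bibitem{yates}
R.~D. Yates, Y.~Sun, D.~R. Brown, S.~K. Kaul, E.~Modiano, and S.~Ulukus, ``Age of information: An introduction and survey,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~39, no.~5, 2021.

\bibitem{chak}
J.~Chakravorty and A.~Mahajan, ``Fundamental limits of remote estimation of autoregressive Markov processes under communication constraints,'' arXiv:1505.04829, 2015.

\bibitem{jiang}
Z.~Jiang, S.~Zhou, Z.~Niu, and Y.~Cheng, ``A unified sampling and scheduling approach for status update in multiaccess wireless networks,'' arXiv:1812.05215, 2018.

\bibitem{luo}
J.~Luo and N.~Pappas, ``Semantic-aware remote estimation of multiple Markov sources under constraints,'' arXiv:2403.16855, 2024.

\bibitem{beutler}
F.~J. Beutler and K.~W. Ross, ``Optimal policies for controlled Markov chains with a constraint,'' \emph{J. Math. Anal. Appl.}, vol.~112, pp.~236--252, 1985.

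\bibitem{gpc}
E.~Graves, J.~B. Perazzone, and K.~Chan, ``Optimal update policy for the monitoring of distributed sources,'' arXiv:2405.11089, 2024.

\bibitem{neely}
M.~J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem{everett}
H.~Everett III, ``Generalized Lagrange multiplier method for solving problems of optimum allocation of resources,'' \emph{Oper. Res.}, vol.~11, no.~3, pp.~399--417, 1963.

\bibitem{whittle}
P.~Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol.~25A, pp.~287--298, 1988.

\end{thebibliography}

\end{document}
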